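# Depth Counts Twice When Only the Normalization Layers Are Tuned

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network with frozen random weights can reproduce any target of width $d$ by adjusting its normalization parameters. Known constructions spend order $d^2$ of these parameters on each target layer, as exact reconstruction requires. We show that polynomially fewer suffice once a polynomially small error is allowed. A dense random residual network of width $w$ needs only $\widetilde O(d/\sqrt w)$ blocks per target layer to be accurate outside a set of inputs of arbitrarily small probability. For targets of bounded depth this is optimal up to logarithms, whatever the frozen weights. At width $\Theta(d)$ the cost is therefore $\widetilde\Theta(d^{3/2})$ normalization parameters. A second construction is accurate on every input and uses $\widetilde O(d^{11/6})$ of them per layer.

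## 1 Introduction

The scales and shifts of normalization layers form a tiny part of a model, yet updating them is often enough to adapt it to a new task (Mudrakarta et al., 2019). They are useful even when nothing else has been trained. Frankle et al. (2021) froze all other weights of ResNets at initialization and still obtained substantial accuracy. On CIFAR-10, a fixed budget of normalization parameters did better when spent on depth than on width.

Giannou, Rajput and Papailiopoulos (2023) began the theory of this setting. They reconstruct a target of width $d$ and depth $l$ exactly, using a random network of width $w$ and depth $L$ with $wL=O(d^2l)$. Here width and depth are interchangeable. No exact construction can do much better for a single layer, because piecewise polynomial maps of fewer than $d^2$ parameters reach only a null set of $d\times d$ matrices. Their paper leaves open both lower bounds and the power of smaller networks. This leads to the question studied here:

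> *How few normalization parameters does a dense random network need to approximate its target, and how should they be divided between width and depth?*

The randomness of the weights makes savings difficult. Known ways to extract many bits from one parameter use carefully isolated neurons, whereas a dense random layer mixes every signal with every other.

**Our contributions.** We overcome this obstacle in the fully connected version of the standard residual architecture. The governing quantity turns out to be $wL^2$.

**Theorem (Informal).** *Consider a frozen, dense, random residual network with $L$ blocks and width $w\ge Cd$. Tuning its normalization layers suffices to approximate every layer of width $d$ when $wL^2$ exceeds $d^2$ by a polylogarithmic factor. Below this threshold, the largest fraction of the variance of a random orthogonal layer that it can explain is $\widetilde\Theta(wL^2/d^2)$.*

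The costs for one target layer compare as follows.

| Guarantee | Depth at width $w$ | Normalization parameters at $w=\Theta(d)$ |
|---|---|---|
| Exact (earlier work) | $\Theta(d^2/w)$ | $\Theta(d^2)$ |
| Small error on every input (Theorem 3) | $\widetilde O(d^{4/3}/\sqrt w)$ | $\widetilde O(d^{11/6})$ |
| Small error outside an arbitrarily unlikely set (Theorems 1 and 2) | $\widetilde\Theta(d/\sqrt w)$ | $\widetilde\Theta(d^{3/2})$ |

**Remark 1.** As in the exact theory, parameters are arbitrary real numbers. Our constructions use high precision and widely separated scales. High precision is necessary for any polynomial saving (Remark 3).

Section 3 states the results and Section 4 explains the arguments. Complete proofs are in the appendices.

### 1.1 Related Work

Giannou et al. (2023) reconstruct each target layer with two layers of width at most $d^2$. They also use about $d/k$ layers of width $dk$, with skip connections that feed in pieces of the input, and they show that the wide construction can be sparsified. Burkholz (2024) improves their bound and treats convolutional and residual networks, with about as many random features as the target has weights. All of these results use order $d^2$ trainable parameters per dense layer. Williams et al. (2024) prove universality when only biases are trained. Zhang (2026) studies approximation of Hölder classes when a prescribed affine map generates the weights from a few trainable parameters.

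The idea that a deep network can read many bits from one real number goes back to Bartlett et al. (1998). Yarotsky (2018) applied it to approximation. Our lower bound uses the sign-pattern count of Bartlett et al. (1998, 2019). The simulation closest to ours is that of Vardi et al. (2022), who encode a layer's activations in one number and approximate the target with high probability over the input. They choose all weights freely and use $\widetilde O(d^2l^2)$ parameters. Packing several integer computations into one is the classical device of Kronecker substitution.

Our uniform construction borrows the triangle waves of Telgarsky (2016) and the use of shifted grids from Kolmogorov (1957) and Lu et al. (2021). It also uses coded matrix multiplication (Huang and Abraham, 1984; Lee et al., 2018) and a real-valued version of the expander decoder of Sipser and Spielman (1996). The main new step is to run such computations through dense weights that we do not control.

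## 2 Preliminaries

**Notation.** We write $\sigma$ for the ReLU, $[n]=\{1,\dots,n\}$, and $\mathcal B$ for the unit ball of $\mathbb R^d$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Constants $c,C>0$ may change between occurrences and may depend on the weight distribution. We assume throughout that $d$ exceeds such a constant.

**Targets.** A *target* of width $d$ and depth $l$ is a map
$$g(x)=W_l^*\sigma\big(\cdots\sigma(W_1^*x+\beta_1^*)\cdots\big)+\beta_l^*,\qquad W_i^*\in\mathbb R^{d\times d},\quad \|W_i^*\|\le1,$$
with arbitrary shifts. Any normalization scales of the target are absorbed into the $W_i^*$. By homogeneity, larger norms only require dividing the error tolerance by $\prod_i\|W_i^*\|$.

**Residual networks.** Following Giannou et al., we regard batch statistics as constants and absorb them into the scales and shifts. The frozen network has an input layer, $L\ge1$ basic blocks (He et al., 2016), and an output layer:
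$$
\begin{aligned}
\xi_0&=\sigma(\Gamma_0W_0x+\beta_0),\\
\xi_t&=\sigma\big(\xi_{t-1}+\Gamma_t'V_t\,\sigma(\Gamma_tW_t\xi_{t-1}+\beta_t)+\beta_t'\big),\qquad t\in[L],\\
f_\theta(x)&=\Gamma_{L+1}W_{L+1}\xi_L+\beta_{L+1}.
\end{aligned}
$$
Here $w\ge d$, the matrix $W_0$ is $w\times d$, the matrix $W_{L+1}$ is $d\times w$, and the other weight matrices are $w\times w$. The trainable vector $\theta$ consists of the diagonal scales and the shifts, and has at most $8wL$ entries. We call $\xi_t$ the *stream* and its coordinates *cells*.

The network is *random* if its weights are independent samples from a fixed distribution with bounded density and finite variance. The usual width-dependent rescaling of the weights can be absorbed into $\theta$.

**Linear algebra.** We use the following fact.

**Lemma 1** (Giannou et al., 2023, Lemmas 1 and 2). *Let $V\in\mathbb R^{n\times nm}$ and $W\in\mathbb R^{nm\times m}$ have independent entries with densities. Almost surely, every $n\times m$ matrix equals $V\Gamma W$ for some diagonal $\Gamma$.*

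Let $S$ consist of the first $d$ rows of $W_0$, and let $H$ consist of the last $d$ columns of $W_{L+1}$. Write $S_k$ for the first $k$ rows of $S$ and $H_k$ for the first $k$ columns of $H$.

**Definition 1.** The frozen weights are *$\kappa$-regular* if:

1. for all $t\in[L]$ and $R,T\subseteq[w]$ with $|R||T|\le w$, the linear map $\gamma\mapsto(V_t\operatorname{diag}(\gamma)W_t)_{T,R}$ is onto;
2. $S$ and $H$ are invertible, and $S,S^{-1},H,H^{-1}$ have norm at most $\kappa$.

**Lemma 2.** *Random weights are $Cd^3$-regular with probability at least $1-1/d$.*

## 3 Main Results

The first result replaces the depth $d^2/w$ of exact reconstruction by roughly its square root.

**Theorem 1.** *Let $0<\epsilon<1$, $Cd\le w\le d^2$, and*
$$L\ge C\,l\,\frac d{\sqrt w}\log\frac{dl}{\epsilon}.$$
*With probability at least $1-1/d$, a random network has the following property. For every target $g$ of width $d$ and depth $l$, every probability measure $\mu$ on $\mathcal B$, and every $\delta>0$, there is a $\theta$ with*
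$$\mu\{x:\|f_\theta(x)-g(x)\|>\epsilon\}\le\delta.$$

The size of the network does not depend on $\delta$. In particular, the error can be made at most $\epsilon$ at every point of any finite set, such as all floating-point vectors in $\mathcal B$.

The next result shows that this tradeoff is optimal and describes what smaller networks achieve. Let $U$ be a Haar-distributed orthogonal matrix. For given frozen weights, define the *explained variance*
$$\mathrm{EV}=1-\mathbb E_U\inf_\theta\mathbb E_{x\sim\mu}\|f_\theta(x)-Ux\|^2.$$

**Theorem 2.** *Let $\mu$ be uniform on the unit sphere or on an orthonormal basis. For every choice of frozen weights,*
$$\mathrm{EV}\le C\,\frac{wL^2\log(wL)}{d^2}.$$
*If $w\ge Cd$ and $L\ge C\log d$, then with probability at least $1-1/d$ a random network satisfies*
$$\mathrm{EV}\ge c\min\Big\{1,\frac{wL^2}{d^2\log^2d}\Big\}.$$

The map $x\mapsto Ux$ on $\mathcal B$ is a target of every depth, since shifts can keep all its ReLUs active. Also, $(wL)^2\ge d\cdot wL^2$. The two theorems therefore give the following.

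**Corollary 1.** *Fix $l$ and $\epsilon\in(0,1)$. A random network attains the guarantee of Theorem 1 with $O(d^{3/2}\log d)$ normalization parameters. For all $w\ge d$, all $L$, and all frozen weights, that guarantee requires $\Omega(d^{3/2}/\sqrt{\log d})$ of them.*

The exceptional set of inputs can be removed while keeping a polynomial saving.

**Theorem 3.** *Suppose $l$ and $1/\epsilon$ are bounded by a fixed power of $d$, on which the constants may depend. Let $Cd\le w\le d^{4/3}$ and*
$$L\ge C\,l\,\frac{d^{4/3}}{\sqrt w}\log d.$$
*With probability at least $1-1/d$, a random network admits, for every target $g$ of width $d$ and depth $l$, a $\theta$ with*
$$\sup_{x\in\mathcal B}\|f_\theta(x)-g(x)\|\le\epsilon.$$

**Remark 2.** The constructions use randomness only through Lemma 2. They apply equally to pretrained weights that are $\mathrm{poly}(d)$-regular.

**Remark 3.** Both precision and nonlinearity are essential. If every parameter is confined to a fixed set of $2^\beta$ values, with $\beta\ge1$, the upper bound in Theorem 2 becomes $CwL\beta/d^2$. If each ReLU must have the same state on all inputs, it becomes $CwL\log(wL)/d^2$.

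## 4 Our Techniques

We first turn the frozen network into a programmable machine. The constructions are then programs for that machine.

### 4.1 The residual stream as a memory

**Definition 2.** A *program* acts on real variables. An *instruction* may create new variables with value zero, and then does the following.

1. It adds a linear function of a *read set* $R$ of existing variables to each variable of a disjoint *write set* $T$, where $|R||T|\le w$.
2. It replaces each variable $z$ by $z+a$ or by $\max(z+a,a')$. The operation and the constants may differ between variables.

Consecutive instructions are grouped into *sweeps*, possibly of length one. All instructions in a sweep have the same read set. That set is deleted at the end of the sweep, and there are no other deletions. Every input is eventually deleted, and the variables left at the end are the outputs. The *space* of the program is the largest number of variables present at once.

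**Lemma 3.** *Suppose the weights are regular. Let a program with at most $L$ instructions and space at most $w-d$ compute $F:\mathbb R^k\to\mathbb R^k$, where $k\le d$. Then $x\mapsto H_kF(S_kx)$ is a uniform limit on $\mathcal B$ of functions $f_\theta$.*

**Proof sketch.** The outer scales $\Gamma_t'$ select the cells to be written. The inner scales $\Gamma_t$ prescribe the $T\times R$ entries of the branch, but its other entries are uncontrolled. We suppress their effect by storing a variable due for deletion at time $e$ at magnitude $K^{-e}$, with $K$ large. The read set is always the next to be deleted, so everything else is smaller by a factor of at least $K$. The outer ReLU erases the read set when it is no longer needed, which exposes the next variables.

### 4.2 Width/depth tradeoff

**Proof sketch.** It suffices to multiply a vector by one $d\times d$ matrix. Put $r\approx\sqrt w$. An instruction can evaluate about $r$ gates or apply a dense $r\times r$ matrix.

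**Step 1.** Round the input and the matrix to integers of $b$ bits. Rounding the input takes $O(bd/r)$ instructions.

**Step 2.** Pack $d/r$ rows of the matrix into a single row, as digits in a large base. The resulting $r\times d$ matrix can be applied in $d/r$ instructions.

**Step 3.** Each of the $r$ results now has $d/r$ outputs as its digits. Extracting them takes $O(bd/r)$ instructions.

A smaller network can do the same on about $L\sqrt w/b$ input and output directions. These account for a fraction of about $wL^2/(bd)^2$ of a random orthogonal matrix. Conversely, the outputs of any network on $d$ fixed inputs have metric entropy $\widetilde O(wL^2)$, which limits their correlation with that matrix.

### 4.3 Approximation on every input

**Proof sketch.** A continuous rounding function must fail on some intervals, and one failure corrupts a whole packed number.

**Step 1.** Split the input into chunks of $h$ coordinates. Round each chunk in $O(h)$ ways whose failure intervals are disjoint. At any input, at most $h$ roundings of a chunk fail.

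**Step 2.** Computing these roundings gate by gate would cancel the saving. We instead express all of them as thresholdings of the same few signals. The outer ReLUs then produce one rounding after another during a sweep, at the cost of one instruction each. Several chunks share a sweep, for a total of $\widetilde O(d\sqrt{h/w})$ instructions.

**Step 3.** Let each rounding compute different symbols of an error-correcting encoding of the answer. Unpacking and decoding take $\widetilde O(d^2/(h\sqrt w))$ instructions. The two costs balance at $h=d^{2/3}$.

## 5 Discussion and Future Work

For targets of bounded depth, Theorems 1 and 2 determine the tradeoff up to logarithms and show that random weights are nearly as good as the best frozen weights. The advantage of depth agrees in direction with the experiments of Frankle et al., although we make no claim that gradient methods find these constructions.

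Three questions remain open. For accuracy on every input, we only place the exponent of the parameter count between $3/2$ and $11/6$. Our lower bound does not show that the linear dependence on $l$ is necessary. Finally, the constructions rely on identity shortcuts, and we do not know whether a dense Gaussian network without shortcuts can approximate one layer with $d^{2-\Omega(1)}$ normalization parameters.

## A Linear Algebra and Circuits

**Proof of Lemma 2.** For fixed $t,R,T$, apply Lemma 1 to the first $|R||T|$ hidden neurons of block $t$. There are finitely many such triples, so the first condition holds almost surely.

Let $\rho$ bound the density of the weights. The distance from a row of $S$ to the span of the other rows is the absolute value of its inner product with an independent unit vector. That vector has a coordinate of magnitude at least $d^{-1/2}$. Hence the distance is at most $a$ with probability at most $2\rho\sqrt d\,a$.

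The sum of the inverse squares of these $d$ distances is $\|S^{-1}\|_F^2$. Taking $a=1/(8\rho d^{5/2})$ gives $\|S^{-1}\|\le8\rho d^3$, except with probability $1/(4d)$. By Markov's inequality, $\|S\|_F^2\le Cd^3$, except with probability $1/(4d)$. The same argument applies to $H$. ∎

A *circuit* is a layered computation in which each gate is an affine function of at most two values from the previous layer, optionally followed by $\sigma$. Each value feeds at most two gates. The *width* is the size of the largest layer, including the input layer. Copying, maxima and minima have circuits of constant size.

**Lemma 4.** *For an integer $B\ge1$, each of the following has a circuit of width $O(1)$ and depth $O(B)$.*

*(a) For any $\eta\in(0,1)$, a function $\mathrm{fl}:\mathbb R\to[-2^B,2^B]$ with $\mathrm{fl}(y)=\lfloor y\rfloor$ whenever $|y|<2^B$ and $y-\lfloor y\rfloor\le1-\eta$.*

*(b) For $8\le\Lambda\le2^B$, a map that sends every finite sum $Z=\sum_{t\ge1}z_t\Lambda^{1-t}$ with integers $|z_t|\le\Lambda/8$ to $(z_1,\Lambda(Z-z_1))$. Its first output lies in $[-2^B,2^B]$ for all real inputs.*

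*(c) For $a\in\mathbb R$ and $i\in[B]$, the function $\operatorname{dist}(y,a+2^i\mathbb Z)$ on $[0,2^B]$.*

**Proof.** (a) The function $\phi(v)=\sigma(v/\eta+1)-\sigma(v/\eta)$ takes values in $[0,1]$. It equals $0$ for $v\le-\eta$ and $1$ for $v\ge0$. Start from $a=-2^B$ and, for $i=B,\dots,0$, update
$$a\leftarrow a+2^i\phi(y-a-2^i).$$
The result always lies in the stated range. Under the assumptions on $y$, induction shows that no argument of $\phi$ lies in $(-\eta,0)$, and that after step $i$ the number $a$ is an integer with $a\le y<a+2^i$.

(b) We have $|Z-z_1|\le\Lambda/(8(\Lambda-1))\le1/4$. Thus $z_1=\mathrm{fl}(Z+1/2)$ with $\eta=1/4$.

(c) Subtract a point of $a+2^i\mathbb Z$ lying in $[-2^i,0]$, which puts $y$ in $[0,2^{B+1}]$. Then apply $y\leftarrow\min(y,2^j-y)$ for $j=B+1,\dots,i$. Each step preserves the distance to $2^i\mathbb Z$. The final value lies in $[0,2^{i-1}]$, so it equals that distance. ∎

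## B The Residual Stream as a Memory

> One frozen block executes one instruction, with an error that vanishes as the scales separate.

**Proof of Lemma 3.** Pad the program to length $L$ with instructions that do nothing. Place the inputs in the first $k$ cells and the outputs in the cells that correspond to $H_k$. When any other variable is created, give it a free cell among the first $w-d$. We identify variables with their cells.

Let $e_v$ be the instruction at the end of which $v$ is deleted, with $e_v=L+1$ for outputs. For $K\ge1$, put $\lambda_v=K^{-e_v}$. We maintain the following invariant after each block. Free cells are zero, and the cell of a variable $v$ holds
$$\lambda_v\hat z_v(x)+o_v,\qquad \hat z_v(x)=z_v(x)+O(1/K).$$
Here $z_v(x)$ is the current value of $v$ on the input $S_kx$, and the offset $o_v$ does not depend on $x$. In this proof, implicit constants may depend on the program and the weights, but not on $K$ or on $x\in\mathcal B$. The $z_v$ are continuous on $\mathcal B$, so $\hat z_v=O(1)$.

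The input layer establishes the invariant. It uses scale $\lambda_v$ and a large positive shift on each input cell, and zero scale and shift elsewhere.

Suppose instruction $t$ adds $\sum_{j\in R}M_{ij}z_j$ to each $i\in T$. If $R$ or $T$ is empty, take $\Gamma_t'=0$. Otherwise, all variables of $R$ have the same deletion time $e$, and every other variable present has $e_v\ge e+1$. By regularity there is a $\gamma$, independent of $K$, such that $J=V_t\operatorname{diag}(\gamma)W_t$ satisfies $J_{T,R}=M$.

Set $\Gamma_t=K^e\operatorname{diag}(\gamma)$, and take $\beta_t$ large enough that all inner ReLUs are active on $\mathcal B$. Let the diagonal of $\Gamma_t'$ equal $\lambda_i$ for $i\in T$ and zero elsewhere. Up to a constant, the branch adds nothing outside $T$, and it adds
$$\lambda_i\Big(\sum_{j\in R}M_{ij}\hat z_j+\sum_{v\notin R}J_{iv}K^{e-e_v}\hat z_v\Big)=\lambda_i\Big(\sum_{j\in R}M_{ij}z_j+O(1/K)\Big)$$
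to cell $i\in T$. This performs the first part of the instruction.

The argument of the outer ReLU in cell $v$ is now $\lambda_v\hat z_v$, with the updated $\hat z_v$, plus a constant that we set freely through $\beta_t'$. There are three cases.

- For $z\mapsto z+a$,choose the constant large enough to keep the ReLU active, and adjust $o_v$.
- For $z\mapsto\max(z+a,a')$, choose it equal to $\lambda_v(a-a')$. The output is $\lambda_v\max(\hat z_v+a,a')-\lambda_va'$.
- To delete a variable or keep a cell free, choose it negative enough that the output vanishes on $\mathcal B$.

The first two operations are 1-Lipschitz, so the invariant persists.

After block $L$, only the outputs remain, all at scale $K^{-(L+1)}$. Take $\Gamma_{L+1}=K^{L+1}I$ and cancel the offsets with $\beta_{L+1}$. This gives $f_\theta(x)=H_kF(S_kx)+O(1/K)$. Let $K\to\infty$. ∎

**Lemma 5.** *A circuit of width $n$ and depth $D$ can be executed in $O(D(1+n/\sqrt w))$ instructions and space $2n$. Any other variables present remain unchanged.*

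**Proof.** To evaluate a layer, create a variable for each of its gates. Read the previous layer in groups of at most $\sqrt{w/2}$ values, with one sweep of length one per group. Add each group's contributions to the at most $2|R|$ gates that it feeds. Apply the constants and ReLUs in the last of these instructions. ∎

## C Width/Depth Tradeoff

> We program one matrix–vector product, and then compose such programs.

**Proposition 1.** *Let $b\ge1$ be an integer, $k\le2^b$, $A\in[-1,1]^{k\times k}$, and $\delta>0$. Let $u$ be any random vector in $\mathbb R^k$. There is a program $F$ with $O(b(1+k/\sqrt w))$ instructions and space $O(k)$ such that*
$$\mathbb P\big(u\in[0,1]^k\ \text{ and }\ \|F(u)-Au\|_\infty>2^{-b}\big)\le\delta.$$
*Its outputs are bounded on $\mathbb R^k$, with a bound independent of $\delta$.*

**Proof.** *Rounding.* Put $G=2^{2b+1}$ and $\eta=\min(\delta/k,1/4)$. Compute $q_j=\mathrm{fl}(Gu_j+\tau)$ for $j\in[k]$, using Lemma 4(a) with $B=2b+2$. By Lemma 5 this takes $O(b(1+k/\sqrt w))$ instructions.

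If $\tau$ is uniform in $[0,1)$, the probability that some $Gu_j+\tau$ has fractional part above $1-\eta$ is at most $k\eta\le\delta$. Fix a $\tau$ for which this bound holds over $u$ alone. Outside that event, $u\in[0,1]^k$ implies
$$q_j\in\{0,\dots,G\},\qquad |q_j-Gu_j|\le1.$$
Let $N$ be $GA$ with each entry rounded toward zero. The integer vector $Nq$ then satisfies
$$\|Nq\|_\infty\le kG^2,\qquad \|G^{-2}Nq-Au\|_\infty\le2k/G\le2^{-b}.$$

*Packing.* Let $r=\min(k,\lfloor\sqrt w\rfloor)$, $p=\lceil k/r\rceil$, and $\Lambda=8kG^2$. Split the rows of $N$ into $r\times k$ matrices $N_1,\dots,N_p$, padding with zero rows. Compute
$$Z=\Big(\sum_{t=1}^p\Lambda^{1-t}N_t\Big)q\in\mathbb R^r.$$
This takes $p$ instructions, each reading at most $r$ coordinates of $q$.

*Unpacking.* Apply Lemma 4(b) to all coordinates of $Z$, and repeat on the remainders for a total of $p$ rounds. Round $t$ yields $N_tq$. Divide it by $G^2$ and keep it as output, omitting padded rows. The last round omits the remainders.

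Each round is a circuit of width $O(r)$ and depth $O(b)$, so it takes $O(b)$ instructions. Since $p=O(1+k/\sqrt w)$, the total is as claimed. The bound on the outputs comes from Lemma 4(b). ∎

**Proof of Theorem 1.** By Lemma 2, assume the weights are $\kappa$-regular with $\kappa=Cd^3\ge1$. In view of Lemma 3, we want a program for $H^{-1}\circ g\circ S^{-1}$. This map consists of $l+2$ affine steps with matrices of norm at most $\kappa$, some followed by a ReLU.

We compute each step with Euclidean error at most
$$\zeta=\frac{\epsilon}{2(l+2)\kappa^2}.$$
After the first step, only $H^{-1}$ and the output matrix $H$ can amplify an error. The final error is therefore at most $\epsilon/2$.

For $x\in\mathcal B$, the exact input to each step lies within $\kappa$ of its value at $x=0$. The computed input thus lies in a known cube of side $4\kappa$. Rescale that cube to $[0,1]^d$ and divide the matrix by $\kappa$. Proposition 1 then achieves error $4\kappa^2\sqrt d\,2^{-b}\le\zeta$ with $b=O(\log(dl/\epsilon))$. The rescalings, shifts and ReLUs are circuits of width $d$ and constant depth.

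Apply the proposition to the steps in order. Each time, use the law of the computed input under $\mu$ and failure probability $\delta/(l+2)$. All steps then succeed outside a set of measure at most $\delta$.

Since $w\le d^2$, the program has $O(lbd/\sqrt w)$ instructions. Its space is $O(d)$, which is at most $w-d$. Lemma 3 realizes it with additional uniform error at most $\epsilon/2$. ∎

## D Explained Variance

> Counting activation patterns bounds the explained variance from above. A truncated version of the preceding program attains the bound up to logarithms.

We use Lemma 17 of Bartlett et al. (2019). It states that $M$ polynomials of degree at most $D$ in $P\le M$ variables produce at most $2(2eMD/P)^P$ vectors $(\mathbf 1[p_i(\theta)>0])_{i\le M}$. For all $M,D,P\ge1$, the number is consequently at most $(11MD)^P$.

**Proof of Theorem 2, upper bound.** Fix an orthogonal matrix $Q$. Let $F_\theta$ be the $d\times d$ matrix of outputs of $f_\theta$ on the columns of $Q$, with entries clipped to $[-1,1]$. Clipping cannot increase the distance to $UQ$.

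*Covering.* The network has $P\le8wL$ parameters and $2L+1$ ReLU layers. Once the activation patterns of earlier layers are fixed, each preactivation and each unclipped output is a polynomial in $\theta$ of degree at most $2L+2$. Counting one layer at a time gives at most
$$\big(11wd(2L+2)\big)^{P(2L+1)}$$
joint patterns on the $d$ inputs.

Within each pattern, compare the $d^2$ outputs with all multiples of $d^{-3}$ in $[-1,1]$. This gives at most $\big(11d^2(2d^3+1)(2L+2)\big)^P$ classes per pattern. Two matrices $F_\theta$ in one class differ by at most $d^{-2}$ in Frobenius norm.

Let $\mathcal F$ contain the zero matrix and one matrix from each class. Then
$$\log(2|\mathcal F|)\le CwL^2\log(wL).\tag{1}$$

*Correlation.* Let $X$ be a standard Gaussian $d\times d$ matrix. In its polar decomposition $X=UY$, the factor $U$ is Haar-distributed and independent of $Y$. By symmetry, $\mathbb EY=\alpha I$. Moreover $\alpha\ge c\sqrt d$, because $\operatorname{tr}Y\ge\|X\|_F^2/\|X\|$, which is at least $cd^{3/2}$ with constant probability.

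For $\|F\|_F\le1$ and real $t$, Jensen's inequality gives
$$\mathbb E\,e^{t\alpha\langle F,U\rangle}\le\mathbb E\,e^{t\langle F,X\rangle}\le e^{t^2/2}.$$
Write $\hat F=F/\|F\|_F$, with $\hat0=0$. The matrix $UQ$ is also Haar-distributed, so a union bound and integration of the tail yield
$$\mathbb E\max_{F\in\mathcal F}\langle\hat F,UQ\rangle^2\le\frac Cd\log(2|\mathcal F|).\tag{2}$$

*Conclusion.* Every $F$ satisfies $\|F-UQ\|_F^2\ge d-\langle\hat F,UQ\rangle^2$. The distance from $UQ$ to $\mathcal F$ is at most $\sqrt d$. Therefore
$$\inf_\theta\|F_\theta-UQ\|_F^2\ge d-\max_{F\in\mathcal F}\langle\hat F,UQ\rangle^2-2d^{-3/2}.$$
Divide by $d$ and apply (1) and (2). This proves the bound for an orthonormal basis.

The uniform measure on the sphere is the average of the uniform measures on Haar-random bases. An infimum of averages is at least the average of the infima, so the same bound holds on the sphere. ∎

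For the first claim of Remark 3, use $|\mathcal F|\le2^{\beta P}+1$. For the second, the number of activation patterns is at most $2^{w(2L+1)}$.

**Proof of Theorem 2, lower bound.** Assume $\kappa$-regularity with $\kappa=Cd^3$, and let
$$k=\min\{d,\lfloor cL\sqrt w/\log d\rfloor\}\ge1.$$
Put $A=H_k^+US_k^+$, where $+$ denotes the pseudoinverse. Then $\|A\|\le\kappa^2$ and $H_kAS_k=\Pi U\Pi'$, where $\Pi$ and $\Pi'$ are orthogonal projections of rank $k$ that do not depend on $U$.

Rescale and apply Proposition 1 with $b=O(\log d)$. The program has $O((1+k/\sqrt w)\log d)\le L$ instructions. It gives
$$\|H_kF(S_kx)-\Pi U\Pi'x\|\le d^{-3}$$
outside a set of measure $\delta$. Its outputs are bounded independently of $\delta$, so that set contributes nothing to the mean squared error as $\delta\to0$.

Both choices of $\mu$ have $\mathbb Exx^\top=I/d$. By Lemma 3,
$$\inf_\theta\mathbb E_x\|f_\theta(x)-Ux\|^2\le1-\frac1d\|\Pi U\Pi'\|_F^2+3d^{-3}.$$
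Finally, $\mathbb E_U\|\Pi U\Pi'\|_F^2=k^2/d$. Hence $\mathrm{EV}\ge k^2/d^2-3d^{-3}\ge k^2/(2d^2)$. ∎

## E Approximation on Every Input

> We construct roundings that the stream can compute cheaply, and a code that corrects their failures.

For $0\le i<B$, define the sets
$$I_i=[2^i,2^{i+1}]+2^{i+1}\mathbb Z,\qquad J_i=2^{i+1}\mathbb Z.$$
The *signals* of $y\in[0,2^{B-1}]$ are the $2B$ numbers $\operatorname{dist}(y,I_i)$ and $\operatorname{dist}(y,J_i)$. They have a circuit of width and depth $O(B)$, by Lemma 4(c) and the identity
$$\operatorname{dist}(y,I_i)=\sigma\big(\operatorname{dist}(y,3\cdot2^{i-1}+J_i)-2^{i-1}\big).$$
Given $m\ge1$, put $\tau_s=s/(2m)$ for $0\le s\le m$. For $s\in[m]$, define
$$
\begin{aligned}
\chi_s(a)&=2m\big(\max(a,\tau_s)-\max(a,\tau_{s-1})\big),\\
q_s(y)&=\sum_{i=0}^{B-1}2^i\Big(\chi_s\big(\operatorname{dist}(y,I_i)\big)-\chi_s\big(\operatorname{dist}(y,J_i)\big)\Big).
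\end{aligned}\tag{3}
$$

**Lemma 6.** *For each $y\in[0,2^{B-1}]$ and all but at most one $s\in[m]$, the number $q_s(y)$ is an integer in $[0,2^{B-1}]$ with $|q_s(y)-y|\le1$.*

**Proof.** At most one of the intervals $(\tau_{s-1},\tau_s)$ contains $\operatorname{dist}(y,\mathbb Z)$. Consider any other $s$, and let $\tau\in(0,1/2)$ be the midpoint of its interval.

The sets $I_i$ and $J_i$ have integer boundary points. Thus any signal in $(0,1/2)$ equals $\operatorname{dist}(y,\mathbb Z)$, and no signal lies in $(\tau_{s-1},\tau_s)$. It follows that $\chi_s(a)=\mathbf 1[a\le\tau]$ for every signal $a$.

The $i$-th difference in (3) is therefore the indicator of
$$y\in[2^i-\tau,\,2^{i+1}-\tau)+2^{i+1}\mathbb Z.$$
This is bit $i$ of $\lfloor y+\tau\rfloor$. Hence $q_s(y)=\lfloor y+\tau\rfloor$. ∎

**Lemma 7.** *For every $h\ge2$, there are $m=O(h)$, a matrix $E\in[-1,1]^{m\times h}$, and a circuit $\mathrm{Dec}$ of width $O(h)$ and depth $O(\log h)$ with the following property. For $v\in\mathbb R^h$, $z\in\mathbb R^m$ and $\eta\ge0$, if $|z_s-(Ev)_s|\le\eta$ for all but at most $h$ indices, then*
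$$\|\mathrm{Dec}(z)-v\|_\infty\le h^{16}\eta.$$

**Proof.** *The graph.* Let $D=33$, $r=100D2^Dh$, and $m=4Dr$. Take $D$ groups of $r$ vertices, called *checks*. Join each $s\in[m]$ to an independent uniform check in each group.

Expose one by one the edges leaving a set of $a\le2h$ indices. Each edge hits a previously seen check with conditional probability at most $a/r$. If the set has fewer than $15Da/16$ neighbors, more than $2a$ edges do so. The probability that such a set exists is at most
$$\sum_{a=1}^{2h}\Big(\frac{em}a\Big)^a2^{Da}\Big(\frac ar\Big)^{2a}=\sum_{a=1}^{2h}\Big(\frac{4eD2^Da}{r}\Big)^a\le\sum_{a\ge1}4^{-a}<1.$$

Fix a graph with no such set. Split each check into as few checks of degree at most $4D$ as possible. No neighborhood shrinks, and there are now at most $Dr+m/4=m/2$ checks.

*The code.* The vectors in $\mathbb R^m$ whose coordinates sum to zero on every check form a space of dimension at least $m/2\ge h$. Choose $h$ independent vectors in it as the columns of a matrix $E_0$. Let $E_1$ be an $h\times h$ submatrix of $E_0$ with largest absolute determinant, and put $E=E_0E_1^{-1}$. By Cramer's rule, the entries of $E$ lie in $[-1,1]$. Also, $h$ of its rows form the identity.

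*The decoder.* In one round, each check containing $s$ proposes for $z_s$ the negative of the sum of its other coordinates. Simultaneously replace every $z_s$ by the median of its $D$ proposals. All degrees are bounded, so a round is a circuit of width $O(h)$ and constant depth.

Let $X$ be the set of indices with error above $\eta$, where $|X|\le h$. Let $X'$ be the set with error above $4D\eta$ after the round. Each $s\in X'$ has more than $D/2$ checks that meet $X\setminus\{s\}$. We claim that $|X'|\le|X|/2$.

This is clear when $X$ is empty. Otherwise, if the claim fails, choose $Y\subseteq X'$ with $|X|/2<|Y|\le|X|$. Count the edges from $X\cup Y$ to checks having at least two neighbors in $X\cup Y$. A check with $j\ge2$ such neighbors contributes $j\le2(j-1)$ edges. Expansion therefore bounds the count by
$$2\cdot\frac{D|X\cup Y|}{16}\le\frac{D|X|}4.$$
But $Y$ alone contributes more than $D|Y|/2>D|X|/4$ edges, a contradiction.

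After $\lfloor\log_2h\rfloor+1$ rounds, every error is at most $(4D)^{\log_2(2h)}\eta\le h^{16}\eta$. Output the coordinates that correspond to the identity rows of $E$. ∎

**Proposition 2.** *Let $Cd\le w\le d^{4/3}$, and let $b$ be an integer with $\log_2d\le b=O(\log d)$. For every $A\in[-1,1]^{d\times d}$, there is a program $F$ with $O(d^{4/3}\log d/\sqrt w)$ instructions and space at most $w-d$ such that*
$$\|F(u)-Au\|_\infty\le2^{-b}\qquad\text{for all }u\in[0,1]^d.$$

**Proof.** Let $h=\lceil d^{2/3}\rceil$ and $p=\lceil d/h\rceil$. Pad with zeros to dimension $ph\le2d$. Split $u$ into chunks $u_1,\dots,u_p\in[0,1]^h$, and split $A$ into $h\times h$ blocks $A_{t,c}$. Take $m$ and $E$ from Lemma 7, and put
$$B=20b+2,\qquad G=2^{B-1},\qquad \Lambda=8h^2G^2.$$
Let $N_{t,c}$ be $GEA_{t,c}$ with each entry rounded toward zero. Its entries have magnitude at most $Gh$. For $c,t\in[p]$ and $s\in[m]$, define
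$$z_{c,s,t}=\sum_{j=1}^h(N_{t,c})_{sj}\,q_s(Gu_{c,j}),\qquad Z_{c,s}=\sum_{t=1}^p\Lambda^{1-t}z_{c,s,t}.$$

*Computing the packed numbers.* Process the chunks in batches of
$$n=\big\lfloor\sqrt{w/(4Bh)}\big\rfloor.$$
The range of $w$ ensures that $n\to\infty$ and $n\le p$, so there are $O(p/n)$ batches.

For each batch, first compute the signals of all its numbers $Gu_{c,j}$. There are at most $2Bhn$ signals. By Lemma 5, this costs $O(pB+dB^2/\sqrt w)$ instructions over all batches.

Next, make one sweep whose read set consists of these signals, with instructions numbered $s=0,\dots,m$. For $s<m$, instruction $s$ ends by replacing every signal by its maximum with $\tau_{s+1}$. A signal with original value $a\ge0$ therefore equals $\max(a,\tau_s)$ when instruction $s$ reads it.

By (3), $Z_{c,s}$ is a linear combination of the values read in instructions $s-1$ and $s$. Instruction $s$ thus only needs to write to $Z_{c,s}$ and $Z_{c,s+1}$, where these exist, for the chunks $c$ of the batch. This is permitted because
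$$|R||T|\le2Bhn\cdot2n\le w.$$
Together, the sweeps take $O(mp/n)=O(d\sqrt{Bh/w})$ instructions.

*Decoding.* By Lemma 6, each coordinate of a chunk spoils at most one index $s$. Hence, for each $c$, all but at most $h$ indices $s$ satisfy, for every $t$,
$$z_{c,s,t}\in\mathbb Z,\qquad |z_{c,s,t}|\le\Lambda/8,\qquad \big|G^{-2}z_{c,s,t}-(EA_{t,c}u_c)_s\big|\le2h^2/G.$$

Perform $p$ rounds. In round $t$, extract the next digit of every $Z_{c,s}$ by Lemma 4(b) and divide it by $G^2$. At each unspoiled index this gives $G^{-2}z_{c,s,t}$. Apply $\mathrm{Dec}$ separately to each chunk and add the results.

By Lemma 7, the sum differs from $\sum_cA_{t,c}u_c$ in each coordinate by at most
$$2ph^{18}/G\le2d^{19}/G\le2^{-b}.$$
Keep it as the $t$-th part of the output, omitting padded coordinates. The last round omits the remainders. Each round is a circuit of width $O(pm)=O(d)$ and depth $O(b)$. The rounds therefore take $O(pbd/\sqrt w)$ instructions in total.

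*Resources.* All three instruction counts are $O(d^{4/3}\log d/\sqrt w)$. The space is $O(d+Bhn)=O(d+w/n)$, which is at most $w-d$. ∎

**Proof of Theorem 3.** Repeat the proof of Theorem 1 with Proposition 2 in place of Proposition 1. The assumptions on $l$ and $\epsilon$ give $b=O(\log d)$. Each of the $l+2$ steps is now accurate on its entire cube, so there is no exceptional set. Lemma 3 transfers the uniform bound to the frozen network. ∎
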